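# The limits of polynomial type large deviation inequalities for sampled diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract** For an ergodic diffusion observed $n$ times with step $h$, quasi-likelihood analysis bounds the tails of random fields and estimators by every negative power. We determine when this rate can be improved under the conditions of Yoshida (2011): regular Lipschitz coefficients, uniform ellipticity, identifiability, a stationary law with all moments, exponential mixing, $nh^2\to0$ and $nh\ge n^{\epsilon_0}$. In dimension two or more it cannot. For any rate faster than all powers, there is a model in which the maximum likelihood type estimator and both Bayes type estimators violate that rate. In dimension one, the same conditions force a stretched exponential bound for the joint random field, the maximum likelihood type estimator and the simultaneous Bayes type estimator. Yet the polynomial rate remains optimal for the graded field, and for the adaptive Bayes type estimator whose dummy drift value is not the true one. Truncating the contrast restores stretched exponential bounds in every dimension. A final example shows that ergodicity cannot replace the mixing condition, even in dimension one.

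**Keywords** Large deviation · Lower bound · Quasi-likelihood analysis · Adaptive Bayes type estimator · Diffusion process

## 1 Introduction

The theory of Ibragimov and Has'minskii (1981) derives the behavior of estimators from a tail estimate for the likelihood ratio field. Their estimate is of *exponential type*, meaning a bound $C\exp(-cr^\gamma)$ for some $\gamma>0$. It is hard to verify for nonlinear processes. Kutoyants (2004) worked instead with bounds of *polynomial type*, $C_Lr^{-L}$ for every $L$, for scalar diffusions. Yoshida (2011) obtained such bounds for locally asymptotically quadratic fields. He handled parameters with different rates one grade at a time, and so reached sampled diffusions of any dimension.

We recall his result for diffusions. The notation and conditions are given in Sect. 2. Here $\mathbb Z^1_n$ is the graded field of the diffusion parameter, and $\hat u_n$ and $\tilde u_n$ are the normalized errors of the maximum likelihood type and adaptive Bayes type estimators.

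**Theorem 0** (Yoshida 2011, Sect. 6) *Assume* [D1]–[D4] *and* [S]. *For every $L>0$ there is $C_L$ such that, for all $n$ and $r>0$,*
$$P\Big[\sup_{|u_1|\ge r,\ \theta_2}\mathbb Z^1_n(u_1;\theta_2)\ge e^{-r}\Big]+P\big[|\hat u_n|>r\big]\le C_Lr^{-L}.$$
*Both $\hat u_n$ and $\tilde u_n$ are asymptotically normal, with convergence of all moments.*

That paper describes the obstacle to exponential bounds as technical. We ask whether it is, keeping the assumptions exactly as they stand. The answer depends on both the dimension $d$ and the estimator.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Joint field; maximum likelihood type and simultaneous Bayes type estimators | exponential (Theorem 4) | polynomial and no better (Theorem 1) |
| Graded field; adaptive Bayes type estimator | polynomial and no better (Theorem 2) | polynomial and no better (Theorem 1) |
| All five, with a truncated contrast | exponential (Theorem 3) | exponential (Theorem 3) |

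"No better" means that every function decaying faster than all powers fails as a bound in some model satisfying [D1]–[D4], even if the constant may depend on the model. The lower bounds in the table concern these particular procedures. The last row shows that they do not extend to all estimators.

The role of the dimension can be explained briefly. Lipschitz continuity controls the Euler error in terms of the drift and the largest eigenvalue of the diffusion matrix. The contrast may weight that error by the inverse of the smallest eigenvalue. When $d=1$ the two eigenvalues coincide, and stationarity forces the ratio of the *true* drift to the diffusion coefficient to have an exponential tail. A *wrong* drift need not have this property, and both the graded field and the adaptive estimator evaluate the contrast at wrong drifts.

Yoshida (2011) also suggests in passing, after his formula (18), that ergodicity can replace mixing for scalar diffusions. Theorem 5 shows that this fails without some further assumption, whatever estimator is used.

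Later work has extended the polynomial theory to other procedures and processes (Uchida and Yoshida 2012, 2014; Masuda 2013), treated general loss functions (Ogihara 2013), and simplified its conditions (Yoshida 2021). Nguyen (2026) proves convergence of moments for the exact maximum likelihood estimator. Exponential bounds are known in more special settings. Examples are the Ornstein–Uhlenbeck process (Bercu and Richou 2016), functionals of scalar diffusions under a drift condition (Aeckerle-Willems and Strauch 2018), and contrasts with exponential moments (Golubev and Spokoiny 2009). We know of no earlier proof that Theorem 0 is optimal, and of no exponential bound under its assumptions alone.

## 2 Statistical random fields for a sampled diffusion

Consider the equation in $\mathbb R^d$
$$dX_t=a(X_t,\theta_2)\,dt+b(X_t,\theta_1)\,dw_t .$$
Each $\Theta_k\subset\mathbb R^{m_k}$ is bounded and open, with $W^{1,p}(\Theta_k)\hookrightarrow C(\overline\Theta_k)$ for $p>m_k$. The true value is $\theta^*\in\Theta=\Theta_1\times\Theta_2$, and an asterisk denotes evaluation there. Under $P=P_{\theta^*}$, the process is stationary with marginal law $\nu$ and strong mixing coefficient $\alpha(t)$.

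Write $\langle x\rangle=1+|x|$ and $B=bb'$. Define the nonnegative functions of $(x,\theta)$
$$q_1=\frac12\Big\{\operatorname{Tr}(B^{-1}B^*-I_d)+\log\frac{\det B}{\det B^*}\Big\},\qquad q_2=\frac12B^{-1}[(a-a^*)^{\otimes2}].$$
We observe $X_{t_i}$ at $t_i=ih$, $0\le i\le n$, and put $T=nh$. The following conditions are those of Yoshida (2011).

**[D1]** The derivatives $\partial_{\theta_2}^ia$ and $\partial_x^j\partial_{\theta_1}^ib$ ($0\le i\le4$, $0\le j\le2$) are continuous and of polynomial growth in $x$, uniformly in $\theta$. The functions $a$ and $b$ are Lipschitz in $x$, uniformly in $\theta$. The matrix $B$ is uniformly elliptic, and $\nu$ has all moments.

**[D2]** $\alpha(t)\le Ce^{-ct}$.

**[D3]** $\int q_1(x,\theta_1)\,\nu(dx)\ge\chi|\theta_1-\theta_1^*|^2$ on $\Theta_1$, for a constant $\chi>0$.

**[D4]** $\int q_2(x,\theta_1^*,\theta_2)\,\nu(dx)\ge\chi|\theta_2-\theta_2^*|^2$ on $\Theta_2$.

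**[S]** $nh^2\to0$, and $T\ge n^{\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$.

Positive constants $c,C$ may depend on the model, the sampling scheme and the priors. They never depend on $n$, $r$ or the moment order $p$.

Let $\ell_i(\theta)$ be the logarithm of the Euler transition density of the $i$th step, minus its value at $\theta^*$. The contrast is $\mathbb H_n=\sum_{i=1}^n\ell_i$. Put
$$\zeta_{2,i}=h^{-1/2}\{X_{t_i}-X_{t_{i-1}}-ha^*(X_{t_{i-1}})\},\qquad \zeta_{1,i}=\zeta_{2,i}^{\otimes2}-B^*(X_{t_{i-1}}),$$
and let $f_1=-\frac12\{B^{-1}-(B^*)^{-1}\}$ and $f_2=B^{-1}(a-a^*)$. With all coefficients evaluated at $(X_{t_{i-1}},\theta)$,
$$\ell_i(\theta)=f_1[\zeta_{1,i}]-q_1+\sqrt h\,f_2[\zeta_{2,i}]-hq_2. \tag{1}$$

We use the local coordinates $u_1=\sqrt n(\theta_1-\theta_1^*)$ and $u_2=\sqrt T(\theta_2-\theta_2^*)$, always with $\theta\in\Theta$. The *joint field* and the *graded field* are
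$$\mathbb Z_n(u)=e^{\mathbb H_n(\theta)},\qquad \mathbb Z_n^1(u_1;\theta_2)=e^{\mathbb H_n(\theta_1,\theta_2)-\mathbb H_n(\theta_1^*,\theta_2)}.$$

All prior densities are bounded above and away from zero. There are three estimators.

- The *maximum likelihood type estimator* $\hat\theta_n$ is any measurable maximizer of $\mathbb H_n$ on $\overline\Theta$.
- The *simultaneous Bayes type estimator* $\tilde\theta_n^+$ is the posterior mean for $e^{\mathbb H_n}$.
- The *adaptive Bayes type estimator* $\tilde\theta_n$ uses a fixed dummy value $\theta_2^\circ\in\Theta_2$. Its first component is the posterior mean for $e^{\mathbb H_n(\cdot,\theta_2^\circ)}$, and its second is the posterior mean for $e^{\mathbb H_n(\tilde\theta_{1,n},\cdot)}$. If $\tilde\theta_{1,n}\notin\Theta_1$, we set $\tilde\theta_{2,n}=\theta_2^\circ$.

Their local coordinates are $\hat u_n$, $\tilde u_n^+$ and $\tilde u_n$. We study five events:
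$$E_n^1(r)=\Big\{\sup_{|u|\ge r}\mathbb Z_n(u)\ge e^{-\chi r^2/8}\Big\},\qquad E_n^2(r)=\{|\hat u_n|\ge r\},\qquad E_n^3(r)=\{|\tilde u_n^+|\ge r\},$$
$$E_n^4(r)=\Big\{\sup_{|u_1|\ge r,\ \theta_2}\mathbb Z^1_n(u_1;\theta_2)\ge e^{-\chi r^2/8}\Big\},\qquad E_n^5(r)=\{|\tilde u_n|\ge r\}.$$
Since $\Theta$ is bounded, all five are empty when $r>C\sqrt n$.

The subscript $x$ below refers to the true diffusion started at $x$. The standard inequalities that we use are collected in Sect. 7.

**Lemma 1** *Under* [D1] *there is $c_0>0$ such that, for $2\le p\le c_0/h$ and $k=1,2$,*

(a) $\|\zeta_{2,1}-h^{-1/2}b^*(x)w_h\|_{p,x}\le C\{\sqrt p\,h|a^*(x)|+p\sqrt h\,|b^*(x)|\}$;

(b) $\|\zeta_{k,1}\|_{p,x}\le Cp\langle x\rangle^2$ *and* $|E_x\zeta_{k,1}|\le Ch\langle x\rangle^C$.

*Proof* Let $m=\sup_{t\le h}\|X_t-x\|_{p,x}$, which is finite. By (11),
$$m\le h(|a^*(x)|+Cm)+C\sqrt{ph}\,(|b^*(x)|+Cm).$$
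For small $c_0$ and $ph\le2c_0$, this gives $m\le C(h|a^*(x)|+\sqrt{ph}\,|b^*(x)|)$. The variable in (a) equals
$$h^{-1/2}\int_0^h\{a^*(X_t)-a^*(x)\}\,dt+h^{-1/2}\int_0^h\{b^*(X_t)-b^*(x)\}\,dw_t.$$
The two terms have norms at most $C\sqrt h\,m$ and $C\sqrt p\,m$. This proves (a) for $ph\le 2c_0$. It follows that $\|\zeta_{2,1}\|_{2p,x}\le C\sqrt p\,\langle x\rangle$ for $ph\le c_0$, which gives the first part of (b).

The first term above has $L^2$ norm at most $Ch\langle x\rangle$. Subtracting it from $\zeta_{2,1}$ leaves a centered stochastic integral with covariance $h^{-1}\int_0^hE_xB^*(X_t)\,dt$. By Itô's formula this covariance is $B^*(x)+O(h\langle x\rangle^C)$. The second part of (b) follows. □

Let $\Lambda\ge1$. Call a positive continuous function $Z$ on a local parameter set *$\Lambda$-confined* if
$$Z(0)=1,\qquad Z(u)\le e^{\Lambda-\chi|u|^2/4},\qquad \int Z(u)\,du\ge e^{-\Lambda}.$$

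**Lemma 2** (a) *If $Z$ is $\Lambda$-confined, its maximizers and its posterior mean have norm at most $C\sqrt\Lambda$. Moreover, $\sup_{|u|\ge r}Z(u)<e^{-\chi r^2/8}$ whenever $r^2>8\Lambda/\chi$.*

(b) *If $F'\ge n$ on an interval $[\tau_0,\tau_1]$, the posterior mean for $e^F$ on this interval is within $C/n$ of $\tau_1$.*

*Proof* In (a), only the posterior mean needs an argument. For $\rho^2=16\Lambda/\chi$, its norm is at most
$$\rho+Ce^{2\Lambda}\int_{|u|>\rho}|u|e^{-\chi|u|^2/4}du\le\rho+C.$$
For (b), integration by parts gives
$$n\int(\tau_1-\tau)e^F d\tau\le\int(\tau_1-\tau)F'e^Fd\tau\le\int e^Fd\tau.$$
The prior changes the resulting bound by at most a constant factor. □

## 3 Optimality of the polynomial rate

### 3.1 Dimension two and higher

**Theorem 1** *Let $d\ge2$, and let $L_n\to\infty$ arbitrarily slowly. There is a model with $m_1=m_2=1$, satisfying* [D1]–[D4], *with the following property. Under* [S], *for any priors and dummy value and all large $n$, there is an event of probability at least $n^{-L_n}$ on which*

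(a) $\mathbb Z_n(\sqrt n/2,0)=\mathbb Z_n^1(\sqrt n/2;\theta_2^*)\ge1$;

(b) *both components of each of $\hat\theta_n$, $\tilde\theta_n^+$ and $\tilde\theta_n$ are at distance at least $1/2$ from their true values.*

*Proof* It suffices to treat $d=2$, since independent Ornstein–Uhlenbeck coordinates with known coefficients do not change $\mathbb H_n$.

(i) *The model.* Choose a smooth function $\omega$ on $[0,\infty)$ with $\omega(0)=1$, $0\le\omega'\le1$ and $\omega''$ bounded. Let it tend to infinity so slowly that $37\,\omega(9\log n)\le L_n$ for large $n$. Put
$$z(y)=\log(1+y^2),\qquad \sigma(y)^2=\frac{1+y^2}{\omega(z(y))}.$$
Since $\omega(z)\le1+z\le e^z$, we have $\sigma\ge1$. Also $\sigma'$ and $\sigma''$ are bounded, and $\sigma(y)=o(|y|)$.

Let $X=(Y,V)$ solve
$$dY_t=-Y_t\,dt+\sigma(Y_t)\,dw^1_t,\qquad dV_t=(\theta_2+Y_t-V_t)\,dt+\sqrt{\theta_1}\,dw^2_t, \tag{2}$$
with $\Theta=(1/2,2)\times(-1,1)$ and $\theta^*=(1,0)$.

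The stationary density of $Y$ is proportional to $\omega(z)\exp(-z-\int_0^z\omega)$, where $z=z(y)$. It has all moments because $\omega\to\infty$. It is also at least $c\exp(-2z\omega(z))$. Integrating over $[n^4,n^4+1]$ gives, for large $n$,
$$P[A_n]\ge c\,n^{-18\omega(9\log n)},\qquad A_n=\{Y_0\ge n^4\}. \tag{3}$$

Take $Y$ stationary on the whole time axis and set
$$V_t=\int_{-\infty}^te^{s-t}(Y_s\,ds+dw_s^2).$$
This is a stationary solution with all moments, so [D1] holds. For the generator $\mathcal A$ and $F=1+y^2+v^2$,
$$\mathcal AF\le-y^2-v^2+\sigma(y)^2+1\le-F/2+C,$$
which gives [D2]. Finally, $q_1=(\theta_1^{-1}-1+\log\theta_1)/2$ and $q_2=\theta_2^2/(2\theta_1)$, so [D3] and [D4] hold.

(ii) *The sum of the residuals.* Let $U=Y-V$ and $e_i=V_{t_i}-V_{t_{i-1}}-hU_{t_{i-1}}$. Put
$$S=\sum_{i=1}^ne_i=w_T^2+\sum_{i=1}^n\int_{t_{i-1}}^{t_i}(U_t-U_{t_{i-1}})\,dt.$$
The process $Y$ is reversible and has linear drift, so $E[Y_t\mid Y_0]=e^{-|t|}Y_0$ for every real $t$. Hence, for $t\ge0$,
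$$E[U_t\mid Y_0]=\varphi(t)Y_0,\qquad \varphi(t)=(\tfrac12-t)e^{-t}.$$
As $\varphi''$ is integrable, the trapezoidal rule gives $E[S\mid Y_0]=\beta_nY_0$ with
$$\beta_n=\frac h2\{\varphi(T)-\varphi(0)\}+O(h^2)=-\frac h4+o(h).$$

For large $n$ we have $h\ge1/n$, and so $|E[S\mid Y_0]|\ge2n^2$ on $A_n$. Also $\|S\|_2\le CT\le n^2$. Therefore
$$2n^2P[A_n]\le E[|S|1_{A_n}]\le n^2P[A_n]+n^2P[|S|>n^2]^{1/2}.$$
By (3), $P[|S|>n^2]\ge P[A_n]^2\ge n^{-L_n}$ for large $n$.

(iii) *The estimators.* Up to a term free of $\theta$,
$$\mathbb H_n(\theta)=-\frac n2\log\theta_1-\frac1{2h\theta_1}\sum_i(e_i-h\theta_2)^2.$$
On $\{|S|>n^2\}$, for large $n$ and all $\theta$,
$$\partial_{\theta_1}\mathbb H_n\ge-n+\frac{(S-T\theta_2)^2}{8T}\ge n,\qquad (\operatorname{sgn}S)\,\partial_{\theta_2}\mathbb H_n=\frac{|S-T\theta_2|}{\theta_1}\ge n.$$
This proves (a) and shows that $\hat\theta_n=(2,\operatorname{sgn}S)$. Apply Lemma 2(b) to each coordinate with the other held fixed, and average over the other coordinate for $\tilde\theta_n^+$. Both Bayes type estimators are then within $C/n$ of the same corner. □

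*Remark 1* The construction of $Y$, with linear drift and a tail governed by the diffusion coefficient, follows Bibby et al. (2005). For a continuous record of (2), conditionally on the initial value, the log likelihood ratio for the drift is exactly $u_2w_T^2/\sqrt T-u_2^2/2$. Its maximizer over $\mathbb R$ is standard normal. The heavy tail appears only on passing to the Euler contrast.

### 3.2 The adaptive Bayes type estimator in dimension one

**Theorem 2** *Let $L_n\to\infty$ arbitrarily slowly. There is a model with $d=m_1=m_2=1$, satisfying* [D1]–[D4], *such that under* [S], *for any priors, any $\theta_2^\circ\ne\theta_2^*$ and all large $n$,*
$$P\Big[\mathbb Z_n^1(\sqrt n/2;\theta_2^\circ)\ge1,\ \ |\tilde\theta_{1,n}-\theta_1^*|\ge\tfrac12\Big]\ge n^{-L_n}.$$

*Proof* We construct a diffusion coefficient that returns to the value 1 at remote points which are not too unlikely.

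Put $H_l=2^l$ for $l\ge1$, and define $l(n)$ by $3\log n\le H_{l(n)}<6\log n$. Choose $2\le\omega_1\le\omega_2\le\cdots\to\infty$ with $13\,\omega_{l(n)}\le L_n$ for large $n$. Set $z_l=\omega_lH_l$. The intervals $(z_l-H_l,z_l)$ are disjoint.

Take $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[1/3,2/3]$. Define
$$s(y)=\sum_lH_l\,\beta\Big(\frac{z_l-|y|}{H_l}\Big),\qquad \Phi(y)=\int_0^ye^{s(v)}dv.$$
The function $s$ is smooth, even and nonnegative, and $s'$ and $s''$ are bounded. On the $l$th interval, $s(y)\le y/(\omega_l-1)$. Thus $s(y)=o(|y|)$.

Let $Y$ be the stationary solution of $dY_t=-\tanh(Y_t)\,dt+dw_t$. Its density is $1/(2\cosh^2y)$. It satisfies [D2], because $\mathcal A\cosh\le-\frac12\cosh+1$. The process $X=\Phi(Y)$ has the same mixing coefficient. It has all moments, since $|\Phi(y)|\le e^{o(|y|)}$.

With $\eta=s'/2-\tanh$, the diffusion coefficient and the drift of $X$ are given by
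$$\sigma\circ\Phi=e^s,\qquad a^*\circ\Phi=e^s\eta.$$
Their derivatives
$$\sigma'\circ\Phi=s',\qquad \sigma''\circ\Phi=s''e^{-s},\qquad (a^*)'\circ\Phi=s'\eta+\eta'$$
are bounded. Also $\sigma\ge1$ and $|a^*|\le C\sigma$.

Embed $X$ in the model
$$b(x,\theta_1)=\sqrt{\theta_1}\,\sigma(x),\qquad a(x,\theta_2)=a^*(x)+\theta_2\sigma(x)-\theta_2^2x,$$
with $\Theta=(1/2,2)\times(-1/2,1/2)$ and $\theta^*=(1,0)$. Conditions [D1]–[D3] hold. Put $\delta(x,\theta_2)=\theta_2-\theta_2^2x/\sigma(x)$. By symmetry $\int\delta^2d\nu\ge\theta_2^2$, which is [D4].

Let $l=l(n)$ and $A_n=\{z_l\le Y_0\le z_l+1\}$. Then
$$P[A_n]\ge ce^{-2z_l}\ge cn^{-12\omega_l}.$$
On $A_n$ we have $X_0\ge H_le^{H_l}/3\ge n^3$, whereas $\sigma(X_0)\le C$ because $s(z_l)=0$. As $\theta_2^\circ\neq0$, it follows that $\sqrt h\,|\delta(X_0,\theta_2^\circ)|\ge2n$ for large $n$.

By Lemma 1(a), the variables $\varepsilon_i=\zeta_{2,i}/\sigma(X_{t_{i-1}})$ satisfy $E[\varepsilon_1^2\mid X_0]\le C$. So $A_n\cap\{|\varepsilon_1|\le n\}$ has probability at least $P[A_n]/2\ge n^{-L_n}$ for large $n$. On this event,
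$$\partial_{\theta_1}\mathbb H_n(\theta_1,\theta_2^\circ)=-\frac n{2\theta_1}+\frac1{2\theta_1^2}\sum_i\{\varepsilon_i-\sqrt h\,\delta(X_{t_{i-1}},\theta_2^\circ)\}^2\ge-n+\frac{n^2}8\ge n.$$
Lemma 2(b) completes the proof. □

### 3.3 Tail functions

**Corollary 1** *Let $\psi>0$ satisfy $r^L\psi(r)\to0$ as $r\to\infty$, for every $L$. For each $d$ there is a model satisfying* [D1]–[D4] *such that, under* [S],
$$\lim_{r\to\infty}\frac{\sup_nP[E_n^j(r)]}{\psi(r)}=\infty.$$
*This holds for $j=1,\dots,5$ if $d\ge2$. If $d=1$, it holds for $j=4$, and for $j=5$ when $\theta_2^\circ\ne\theta_2^*$. It remains true when the threshold $e^{-\chi r^2/8}$ in $E_n^1$ and $E_n^4$ is raised to $1$.*

*Proof* Write $\psi(r)=r^{-K(r)}$, so that $K(r)\to\infty$. Apply Theorem 1 or 2 with $L_n=(\inf_{r\ge\log n}K(r))^{1/2}$ for large $n$.

Given a large $r$, take $n=\lceil(2r)^{2/\epsilon_0}\rceil$. Then $\log n\le r\le\sqrt T/2$ and $\log n\le C\log r$. Hence
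$$P[E_n^j(r)]\ge n^{-L_n}\ge r^{-C\sqrt{K(r)}}.$$
The ratio of the last expression to $\psi(r)$ tends to infinity. □

*Remark 2* Let $W$ be a positive nondecreasing loss function that grows faster than every power. Taking $\psi=1/W$ gives a two-dimensional model with $\sup_nE\,W(|\hat u_n|)=\infty$, and a scalar model with $\sup_nE\,W(|\tilde u_n|)=\infty$ for $\theta_2^\circ\neq\theta_2^*$. So the convergence of risks in Theorems 13 and 14 of Yoshida (2011) extends to no such loss.

## 4 Exponential type inequality for a truncated contrast

In this section $d$ is arbitrary, and [D1]–[D4] and [S] are assumed. In the lemmas and the proposition of Sects. 4 and 5, $n$ is sufficiently large.

Fix $N\ge2$ such that $f_k$, $q_k$ and their derivatives of order at most three in each parameter are bounded by $C\langle x\rangle^N$, and such that $|E_x\zeta_{k,1}|\le Ch\langle x\rangle^N$. Fix $0<\kappa\le1/(16N)$ and put
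$$R=T^\kappa,\qquad I_i=1_{\{|X_{t_{i-1}}|\le R\}},\qquad \mathbb H_n^R=\sum_{i=1}^nI_i\ell_i.$$
Downweighting large states is a familiar device; see Ling (2005) and Masuda (2010). Here $R^{4N}\le T^{1/4}$. Since $\nu$ has all moments and $R\ge n^{\kappa\epsilon_0}$,
$$P[\mathbb H_n^R\ne\mathbb H_n]\le n\,\nu(|x|>R)=O(n^{-L})\quad\text{for every }L. \tag{4}$$

Let $\nu_n$ be the empirical law of $X_{t_0},\dots,X_{t_{n-1}}$.

**Lemma 3** *For bounded measurable $F$ and $p\ge2$,*
$$\|\nu_n(F)-\nu(F)\|_p\le Cp^2T^{-1/2}\sup|F|.$$

*Proof* We use the martingale decomposition of Gordin (1969). We may assume $\nu(F)=0$ and $|F|\le1$. For the transition semigroup $P_t$,
$$\|P_tF\|_{L^1(\nu)}=\operatorname{Cov}\big(\operatorname{sgn}P_tF(X_0),F(X_t)\big)\le4\alpha(t).$$
Hence $\|P_tF\|_{L^p(\nu)}\le Ce^{-ct/p}$.

Let $l=\lceil1/h\rceil$, $\Delta=lh\in[1,2]$ and $G=\sum_{j\ge0}P_{j\Delta}F$. Then $\|G\|_{L^p(\nu)}\le Cp$, and
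$$F(X_t)=G(X_t)-G(X_{t+\Delta})+\{G(X_{t+\Delta})-P_\Delta G(X_t)\}.$$
The sampling times split into $l$ progressions of step $\Delta$, each with at most $2T$ terms. Along each progression the first difference telescopes, and the braces are martingale differences. By (12), the sum along one progression has norm at most $Cp^2\sqrt T$. Finally, $l/n\le2/T$. □

By (1),
$$\mathbb H_n^R=\sqrt n\,M_n^1-nQ_n^1+\sqrt T\,M_n^2-TQ_n^2, \tag{5}$$
where
$$M_n^k=n^{-1/2}\sum_iI_if_k(X_{t_{i-1}},\cdot)[\zeta_{k,i}],\qquad Q_n^k=n^{-1}\sum_iI_iq_k(X_{t_{i-1}},\cdot).$$
Put $Q^k=\int q_k\,d\nu$ and $p_0=4+m_1+m_2$. For a function $F$ on $\Theta$, write
$$|F|_j=\max_{i_1,i_2\le j}\sup_\Theta|\partial_{\theta_1}^{i_1}\partial_{\theta_2}^{i_2}F|.$$
Define
$$\xi_n=\sum_{k=1,2}\big\{|M_n^k|_1+T^{1/4}|Q_n^k-Q^k|_2\big\}.$$

**Lemma 4** $\|\xi_n\|_p\le Cp^2$ *for* $p_0\le p\le T^{1/8}$.

*Proof* By (14), it suffices to bound the derivatives at a fixed $\theta$, uniformly in $\theta$. If $|f|\le C\langle x\rangle^{4N}$, Lemma 3 and the moments of $\nu$ give
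$$\|\nu_n(f1_{\{|x|\le R\}})-\nu(f)\|_p\le Cp^2T^{-1/4}.$$
This handles $Q_n^k-Q^k$. It also shows that $W_n=\nu_n(\langle x\rangle^{4N}1_{\{|x|\le R\}})$ satisfies $\|W_n\|_p\le C$.

A derivative of $M_n^k$ has the form $n^{-1/2}\sum_iI_if(X_{t_{i-1}})[\zeta_{k,i}]$ with $|f|\le C\langle x\rangle^N$. Lemma 1(b) applies because $Th\to0$. The sum of the conditional means is at most $C\sqrt n\,hW_n\le CW_n$ in absolute value.

The remaining martingale differences $D_i$ have total conditional variance at most $CW_n$. They also satisfy
$$\Big(\sum_i\|D_i\|_p^p\Big)^{1/p}\le Cp\,n^{1/p-1/2}R^{N+2}\le Cp.$$
Now apply (13). □

**Proposition 1** *There is $c_1\in(0,1]$ with the following property. For $p_0\le p\le c_1T^{1/8}$, with probability at least $1-e^{-p}$, every $\theta\in\Theta$ satisfies*
$$-C(p^4+|u_1|^2)\le\mathbb H_n^R(\theta)-\mathbb H_n^R(\theta_1^*,\theta_2)\le Cp^4-\tfrac\chi4|u_1|^2, \tag{6}$$
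$$-C(p^4+|u_1|+|u_2|^2)\le\mathbb H_n^R(\theta)-\mathbb H_n^R(\theta_1,\theta_2^*)\le C(p^4+|u_1|)-\tfrac\chi4|u_2|^2, \tag{7}$$
$$-C(p^4+|u|^2)\le\mathbb H_n^R(\theta)\le Cp^4-\tfrac\chi4|u|^2. \tag{8}$$

*Proof* By Lemma 4 and Markov's inequality, $\xi_n\le C_1p^2$ with probability at least $1-e^{-p}$. We work on this event, where $T^{-1/4}\xi_n\le C_1c_1^2$.

On the set $\{\theta_k=\theta_k^*\}$, the function $M_n^k$ vanishes, and $Q_n^k$ and $Q^k$ vanish together with their $\theta_k$-derivatives. For small $c_1$, (15), [D3] and [D4] therefore give
$$|\sqrt n\,M_n^1|\le Cp^2|u_1|,\qquad |\sqrt T\,M_n^2|\le Cp^2|u_2|,$$
$$\tfrac\chi2|u_1|^2\le nQ_n^1\le C|u_1|^2,\qquad \tfrac\chi2|u_2|^2\le TQ_n^2(\theta_1^*,\theta_2)\le C|u_2|^2.$$
Since $T\le\sqrt n$, (15) also gives
$$\sqrt T\,|M_n^2(\theta)-M_n^2(\theta_1^*,\theta_2)|\le Cp^2|u_1|,\qquad T|Q_n^2(\theta)-Q_n^2(\theta_1^*,\theta_2)|\le C|u_1|.$$

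Insert these bounds in (5) and use $Cp^2|u_k|\le C'p^4+\chi|u_k|^2/4$. This yields (6) and (7). Adding (6) to the case $\theta_1=\theta_1^*$ of (7) yields (8). □

**Theorem 3** *Assume* [D1]–[D4] *and* [S], *and put $\gamma=\epsilon_0/4$. If the fields and the estimators are formed with $\mathbb H_n^R$ in place of $\mathbb H_n$, then*
$$\sup_nP[E_n^j(r)]\le C\exp(-cr^\gamma)\qquad(r>0,\ j=1,\dots,5).$$

*Proof* Consider the event of Proposition 1. For large $n$ the local parameter sets contain the unit ball. So the joint field and all the graded fields are $Cp^4$-confined.

Lemma 2(a) gives $|\tilde u_{1,n}|\le Cp^2$, and in particular $\tilde\theta_{1,n}\in\Theta_1$. By (7), the field used in the second adaptive step is then also $Cp^4$-confined. Lemma 2(a) now shows that $P[E_n^j(r)]\le e^{-p}$ whenever $r\ge Cp^2$.

By enlarging $C$, we may assume that $r$ is large and $r\le C\sqrt n$, so that $n$ is large too. Take $p=cr^\gamma$ with $c$ small. Then $p\le c_1T^{1/8}$ by [S]. Condition [S] also forces $\gamma<1/8$, so that $r\ge Cp^4\ge Cp^2$. □

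**Corollary 2** *Assume* [D1]–[D4] *and* [S]. *For the original contrast and $j=1,\dots,5$,*
$$P[E_n^j(r)]\le C\exp(-cr^\gamma)+n\,\nu(|x|>T^\kappa)\,1_{\{r\le C\sqrt n\}}.$$
*In particular, all five events obey polynomial type bounds. They obey exponential type bounds if $\int e^{|x|^\delta}\nu(dx)<\infty$ for some $\delta>0$.*

This follows from (4) and Theorem 3.

## 5 Exponential type inequality for scalar diffusions

Now let $d=1$, and keep the assumptions of Sect. 4. The discarded part
$$\mathbb D_n=\mathbb H_n-\mathbb H_n^R$$
may be nonzero with a probability that is only barely superpolynomially small. We therefore have to show that it cannot be large and positive.

Replacing $b$ by $\sqrt B$ preserves the law of $X$, the contrast and the assumptions. So we take $w$ scalar and $\sigma=b^*>0$. Put $g=a^*/\sigma$.

**Lemma 5** $\|g\|_{L^p(\nu)}\le Cp$ *for* $p\ge2$.

*Proof* The density $\rho$ of $\nu$ is proportional to $\sigma^{-2}\exp(\int_0^x2a^*/\sigma^2)$. Hence, almost everywhere,
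$$(\sigma\rho)'=(2g-\sigma')\rho,\qquad \sigma g'=(a^*)'-g\sigma'.$$
For an integer $j\ge1$, the function $g^{2j-1}\sigma\rho$ is locally absolutely continuous. It and its derivative are integrable because $\nu$ has all moments. So the derivative has integral zero, which reads
$$2\nu(g^{2j})=2j\,\nu(g^{2j-1}\sigma')-(2j-1)\,\nu\big(g^{2j-2}(a^*)'\big).$$
Both $\sigma'$ and $(a^*)'$ are bounded. By Hölder's inequality, $m=\|g\|_{L^{2j}(\nu)}$ satisfies $m^2\le Cj(m+1)$. Thus $m\le Cj$. □

Define
$$G_i=h^{-1/2}(w_{t_i}-w_{t_{i-1}}),\qquad \varrho_i=\frac{\zeta_{2,i}}{\sigma(X_{t_{i-1}})}-G_i.$$
Lemmas 1(a) and 5 give
$$\|\varrho_i\|_p\le C(p^{3/2}h+p\sqrt h)\le Cp\sqrt h\qquad(2\le p\le c_0/h). \tag{9}$$

Let $\lambda_i=B^*/B$ and $\mu_i=\sqrt h\,(a-a^*)/\sigma$, both evaluated at $(X_{t_{i-1}},\theta)$. Then
$$\ell_i(\theta)=\ell(G_i+\varrho_i;\lambda_i,\mu_i),\qquad \ell(z;\lambda,\mu)=\tfrac12\{\log\lambda-\lambda(z-\mu)^2+z^2\}.$$
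If $\varrho_i$ were zero, $e^{\ell_i}$ would be an exact likelihood ratio. The next lemma shows that the perturbation costs only a term quadratic in $\varrho_i$, uniformly in $\mu$ and with a logarithmic loss in $\lambda$.

**Lemma 6** *Let $G$ be standard normal, and write $A=1+\log^+\lambda$. There are absolute constants $C$ and $s_0\in(0,1/2]$, and a measurable function $\bar\ell$, such that for all $\lambda>0$ and real $\mu,z,\varrho$,*
$$\ell(z+\varrho;\lambda,\mu)\le\bar\ell(z;\lambda,\mu)+CA\varrho^2(1+z^2),$$
$$E\,e^{s\bar\ell(G;\lambda,\mu)}\le1\qquad(0\le s\le s_0/A).$$

*Proof* Fix $\lambda_0>1$ such that $\lambda\ge192A$ for all $\lambda>\lambda_0$.

(i) Suppose $\lambda\le\lambda_0$, and put $D=(\lambda-1)^2+\lambda\mu^2$. As in the classical theory, we use the Hellinger affinity:
$$E\,e^{\ell(G)/2}=\Big(1-\frac{(1-\sqrt\lambda)^2}{1+\lambda}\Big)^{1/2}\exp\Big(-\frac{\lambda\mu^2}{4(1+\lambda)}\Big)\le e^{-c_2D}.$$
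Set $\bar\ell=\ell+2c_2D$. The exponential bound holds for $s=1/2$, and for smaller $s$ by Jensen's inequality. Moreover,
$$\begin{aligned}\ell(z+\varrho)-\ell(z)&=\varrho\{(1-\lambda)z+\lambda\mu\}+\tfrac12(1-\lambda)\varrho^2\\&\le|\varrho|\sqrt{D(z^2+\lambda_0)}+\tfrac12\varrho^2\le2c_2D+C\varrho^2(1+z^2).\end{aligned}$$

(ii) Suppose $\lambda>\lambda_0$, and put $J(z)=1_{\{|z-\mu|\ge1/2\}}$. Considering $|\varrho|\ge1/4$ and $|\varrho|<1/4$ separately, we find
$$\tfrac\lambda2(z+\varrho-\mu)^2\ge6A\{J(z)-16\varrho^2\}.$$
Hence
$$\ell(z+\varrho)\le A\Psi(z)+97A\varrho^2,\qquad \Psi(z)=1+z^2-6J(z).$$
Set $\bar\ell=A\Psi$. Since $EJ(G)\ge1/2$, we have $E\Psi(G)\le-1$. Also $|\Psi(z)|\le5+z^2$. Thus $Ee^{t\Psi(G)}\le1-t+Ct^2\le1$ for $0\le t\le s_0$, if $s_0$ is small. □

**Lemma 7** *For $p_0\le p\le T^{1/8}$, with probability at least $1-Ce^{-p}$,*
$$\sup_\Theta\mathbb D_n\le Cp^7\qquad\text{and}\qquad|\mathbb D_n|_1\le e^{Cp}.$$

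*Proof* If $p<\log n$, then (4) gives $P[\mathbb D_n\not\equiv0]\le1/n\le e^{-p}$. So assume $n\le e^p$.

(i) *A good event.* Let $\Omega'$ be the event on which
$$\max_i|X_{t_{i-1}}|\le e^p,\quad \max_iG_i^2\le4p,\quad \max_i|\varrho_i|\le Cp\sqrt h,\quad h\sum_i(1-I_i)\le Cp^3. \tag{10}$$
Each of the first three inequalities fails with probability at most $Cne^{-2p}\le Ce^{-p}$. For the third, use (9) with exponent $2p$.

For the fourth, let $j=\lceil p\rceil$ and $\Delta=C_2p^2$. If $h\sum_i(1-I_i)>j(\Delta+1)$, a greedy selection gives $j$ sampling times, at mutual distance at least $\Delta$, at which $|X|>R$. Apply the definition of $\alpha$ repeatedly, and take a union bound over these times. The probability is at most
$$n^j\{\nu(|x|>R)^j+j\alpha(\Delta)\}\le e^{-j}+Cj\,e^{jp-c\Delta}\le Ce^{-p},$$
by (4) and [D2], if $C_2$ is large. Thus $P[\Omega']\ge1-Ce^{-p}$.

On $\Omega'$, (1) and polynomial growth give $|\mathbb D_n|_1\le e^{Cp}$.

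(ii) *A fixed parameter.* Put $J_i=1_{\{R<|X_{t_{i-1}}|\le e^p\}}$. By [D1], $\lambda_i\le C\langle X_{t_{i-1}}\rangle^2$. So $1+\log^+\lambda_i\le C_3p$ when $J_i=1$, where $C_3\ge1$.

Let $s=s_0/(C_3p)$. The variables $J_i,\lambda_i,\mu_i$ are known at time $t_{i-1}$, and $G_i$ is independent of the past. Lemma 6 and successive conditioning give
$$E\exp\Big(s\sum_iJ_i\,\bar\ell(G_i;\lambda_i,\mu_i)\Big)\le1.$$
On $\Omega'$ we have $J_i=1-I_i$. Lemma 6 and (10) then give
$$\mathbb D_n(\theta)-\sum_iJ_i\,\bar\ell(G_i;\lambda_i,\mu_i)\le Cp\sum_iJ_i\varrho_i^2(1+G_i^2)\le C_4p^7.$$

(iii) *The supremum.* By (ii) and Fubini's theorem,
$$E\Big[1_{\Omega'}\int_\Theta e^{s\mathbb D_n}d\theta\Big]\le Ce^{sC_4p^7}.$$
Hence $\int_\Theta e^{s\mathbb D_n}d\theta\le\exp(p+sC_4p^7)$ on $\Omega'$, outside an event of probability at most $Ce^{-p}$.

Apply the first inequality of (14) to $e^{s\mathbb D_n/p_0}$. On the remaining event,
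$$\sup_\Theta e^{s\mathbb D_n}\le C(1+|\mathbb D_n|_1)^{2p_0}\int_\Theta e^{s\mathbb D_n}d\theta\le\exp(Cp+sC_4p^7).$$
Taking logarithms and dividing by $s$ finishes the proof. □

**Theorem 4** *Let $d=1$, assume* [D1]–[D4] *and* [S], *and put $\gamma=\epsilon_0/4$. For the original contrast $\mathbb H_n$, all $n$ and all $r>0$,*
$$P\Big[\sup_{|u|\ge r}\mathbb Z_n(u)\ge e^{-\chi r^2/8}\Big]+P\big[|\hat u_n|\ge r\big]+P\big[|\tilde u_n^+|\ge r\big]\le C\exp(-cr^\gamma).$$

*Proof* Let $p_0\le p\le c_1T^{1/8}$. With probability at least $1-Ce^{-p}$, both (8) and the conclusions of Lemma 7 hold. Then, for all $u$,
$$\log\mathbb Z_n(u)\le Cp^7-\chi|u|^2/4.$$
Since $\mathbb D_n(\theta^*)=0$ and $|\mathbb D_n|_1\le e^{Cp}$, we also have $|\mathbb D_n|\le1$ on a ball $|u|\le e^{-C'p}$. Together with (8), this gives $\int\mathbb Z_n\,du\ge e^{-Cp^4}$.

So $\mathbb Z_n$ is $Cp^7$-confined. By Lemma 2(a), none of the three events occurs if $r\ge Cp^4$. Choose $p=cr^\gamma$ as in the proof of Theorem 3. □

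*Remark 3* By Theorems 0 and 4, in dimension one $E f(\hat u_n)$ converges to its Gaussian limit for every continuous $f$ with $|f(u)|\le C\exp(c'|u|^\gamma)$, where $c'$ is small. We do not claim that the exponent $\gamma$ is optimal.

*Remark 4* Theorem 4 applies to the model of Theorem 2. On the same data, the simultaneous Bayes type estimator then has an exponential type tail, while the tail of the adaptive one can be arbitrarily close to polynomial. Yoshida (2011) regards the choice of the dummy value as asymptotically unimportant. Theorem 0 confirms this for all polynomial losses, and Remark 2 shows that it goes no further.

## 6 A scalar diffusion without a mixing rate

Dimension one improves the conclusion of Theorem 0, but it does not allow [D2] to be dropped.

**Theorem 5** *There is a model with $d=m_1=m_2=1$ in which every parameter value gives a stationary ergodic diffusion satisfying* [D1], [D3] *and* [D4], *and which has the following property. For any $\theta\ne\theta'$ there is $c>0$ such that, for all $T\ge1$ and every estimator $\check\theta$ based on $(X_t)_{t\le T}$,*
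$$\max_{\vartheta\in\{\theta,\theta'\}}P_\vartheta\Big[|\check\theta-\vartheta|\ge\tfrac12|\theta-\theta'|\Big]\ge c\,e^{-\sqrt{\log T}}.$$
*Consequently, if $T\to\infty$, then for any sequence of estimators and any $p>0$, the moments $E_\theta|\sqrt T(\check\theta_n-\theta)|^p$ are bounded for at most one $\theta$.*

*Proof* We construct an even $C^1$ potential $\mathcal V$. On $[0,\infty)$ it has successive critical points $0=x_0<y_1<x_1<y_2<\cdots$, with
$$\mathcal V(x_j)=\sqrt j,\qquad \mathcal V(y_j)=\sqrt j+j.$$
Adjacent critical values that differ by $H\ge1$ are joined by two parabolic arcs with $|\mathcal V''|=1$, each over an interval of length $\sqrt H$. Then $\mathcal V'$ is Lipschitz and $x_j\le Cj^{3/2}$. Hence $\mathcal V(x)\ge c|x|^{1/3}-C$.

Take a nonzero $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$. For $\theta\in(-1/2,1/2)^2$, let
$$dX_t=\{-\mathcal V'(X_t)+\theta_2\phi(X_t)\}\,dt+\sqrt{2+2\theta_1\phi(X_t)}\,dw_t.$$
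On each side of $[-1,1]$, the speed density is a positive multiple of $e^{-\mathcal V}$. So every member is ergodic, with a positive stationary density having all moments, and [D1] holds. Conditions [D3] and [D4] hold because $q_k\ge c\phi^2|\theta_k-\theta_k^*|^2$.

Let $j=\lceil\log T\rceil+2$ and $\tau=\inf\{t:X_t\le1\}$. Define
$$F(x)=\int_x^{x_j}e^{\mathcal V(y)}\int_y^{x_j}e^{-\mathcal V(z)}\,dz\,dy\quad(1\le x\le x_j),\qquad F(x)=0\quad(x>x_j).$$
This function is nonnegative and $C^1$, its derivative is Lipschitz, and $F''-\mathcal V'F'\le1$ almost everywhere. Restricting the integrals to $y\in[y_j-1,y_j]$ and $z\in[x_j-1,x_j]$ gives $F(1)\ge e^{j-1}\ge2T$.

For a starting point $x\ge x_j$, Itô's formula gives $F(1)P_x[\tau\le T]\le T$. Hence $P_x[\tau>T]\ge1/2$.

The coefficients do not depend on $\theta$ in $[1,\infty)$. So the law of $(X_t)_{t\le T}$ restricted to $\{\tau>T\}$ equals $c_\theta\mathbb Q_T$, where $c_\theta>0$ is free of $T$ and the measure $\mathbb Q_T$ is free of $\theta$. The mass of $\mathbb Q_T$ is at least
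$$\frac12\int_{x_j}^{x_j+1}e^{-\mathcal V(x)}dx\ge c\,e^{-\sqrt{\log T}}.$$
On every path, $\check\theta$ is at distance at least $|\theta-\theta'|/2$ from $\theta$ or from $\theta'$. One of these two events carries at least half the mass of $\mathbb Q_T$. This proves the inequality. The last assertion follows because $T^{p/2}e^{-\sqrt{\log T}}\to\infty$. □

*Remark 5* The last step is Le Cam's two-point argument. For the connection between hitting times and deviations of ergodic averages of scalar diffusions, see Löcherbach et al. (2011).

## 7 Auxiliary facts

### 7.1 Martingale inequalities

Let $p\ge2$. For a predictable integrand $H$ and martingale differences $D_i$ with respect to $(\mathcal G_i)$,
$$\Big\|\int_0^tH_s\,dw_s\Big\|_p\le C\sqrt p\,\Big(\int_0^t\|H_s\|_p^2\,ds\Big)^{1/2}, \tag{11}$$
$$\Big\|\sum_iD_i\Big\|_p\le Cp\,\Big(\sum_i\|D_i\|_p^2\Big)^{1/2}, \tag{12}$$
$$\Big\|\sum_iD_i\Big\|_p\le Cp\,\Big\{\Big\|\sum_iE[|D_i|^2\mid\mathcal G_{i-1}]\Big\|_{p/2}^{1/2}+\Big(\sum_i\|D_i\|_p^p\Big)^{1/p}\Big\}. \tag{13}$$
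The constants depend only on the dimensions. With Minkowski's inequality, these follow from Barlow and Yor (1982), Burkholder (1988) and Hitczenko (1990), respectively.

### 7.2 Functions of the parameter

Apply the Sobolev embedding to $\Theta_1$ and $\Theta_2$ in turn, and then Minkowski's inequality. For $p\ge p_0$ this gives
$$\sup_\Theta|F|^{p_0}\le C\sum_{i_1,i_2\le1}\int_\Theta|\partial_{\theta_1}^{i_1}\partial_{\theta_2}^{i_2}F|^{p_0}d\theta,\qquad \big\||F|_j\big\|_p\le C\max_{i_1,i_2\le j+1}\sup_\theta\|\partial_{\theta_1}^{i_1}\partial_{\theta_2}^{i_2}F(\theta)\|_p, \tag{14}$$
with $C$ independent of $p$.

Let $j\in\{1,2\}$. If the $\theta_k$-derivatives of $F$ of orders $0,\dots,j-1$ vanish on $\{\theta_k=\theta_k^*\}$, then
$$|F(\theta)|\le C|F|_j\,|\theta_k-\theta_k^*|^j. \tag{15}$$
In a fixed ball around $\theta_k^*$ this is Taylor's formula, and outside that ball it is immediate. No convexity of $\Theta_k$ is needed.

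### 7.3 Stationary laws and mixing

Consider a uniformly elliptic diffusion with Lipschitz coefficients and generator $\mathcal A$.

If $d=1$, an invariant probability exists exactly when the speed density $B^{-1}\exp(\int_0^x2a/B)$ is integrable. It is then the normalized speed measure, and the stationary process is ergodic and reversible (Itô and McKean 1965; Kallenberg 2002, Chap. 23).

In any dimension, suppose that a $C^2$ function $F\ge1$ tends to infinity and satisfies $\mathcal AF\le-cF+C$. Ellipticity makes compact sets petite for the skeleton chains. Hence $\nu(F)<\infty$ and
$$\|P_t(x,\cdot)-\nu\|_{\mathrm{TV}}\le C'F(x)e^{-c't}$$
(Meyn and Tweedie 1993, Theorem 6.1). Integrating against $\nu$ and using the Markov property gives [D2].
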